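# How many components does a sum-of-norms regularizer keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many of the $C$ available components are used in vector quantization and switching regression under the regularizer $\sum_k\|g_k\|^p$. For $1<p<2$ this regularizer is strictly convex, yet it makes components merge. With bounded data and a fixed penalty, a minimizer has $O(\log(1/\epsilon))$ components of norm at least $\epsilon$, whatever $C$ and the dimension. For $p\ge2$, the worst case in vector quantization is of order $\epsilon^{1-p}$. In the limit of strong regularization and for centered data, we find the exact worst-case number of nonzero components. In the same limit, for standard Gaussian data and enough components and dimensions, the optimal codebook is a pair of opposite points for $1<p<p^*\approx1.55$, an equilateral triangle for $p^*<p<2$, and a regular simplex with order $\sqrt p\,e^{p/2}$ vertices for all sufficiently large $p$.

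## 1 Introduction

Vector quantization and switching regression both fit $C$ components from a Hilbert space $\mathcal H$, and both charge a data point only for the component that suits it best. For these problems, [Lau18, Lau20] derive error bounds that grow sublinearly in $C$ over the class

$$G_\Lambda=\Big\{g\in\mathcal H^C:\ \sum_{k=1}^C\|g_k\|^p\le\Lambda^p\Big\}.\tag{1}$$

The key fact there is that the $k$th largest component has norm at most $k^{-1/p}\Lambda$. This cannot be improved over the whole class. We ask instead about the models that learning selects: how many of the $C$ components do they use?

Sparsity is usually expected only for $p\le1$, but here the threshold is $p=2$. Two components can be replaced by a single one that serves the data of both and receives their joint budget. For $p<2$ this pays off, to first order, even when the two are orthogonal. The surviving components must therefore form obtuse angles, which limits their number.

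For a fixed penalty, bounded data and $1<p<2$, we deduce that the norms of a minimizer decay exponentially in $k$ (Theorem 1). This fails for every $p\ge2$ (Theorem 2). In the limit $\Lambda\to0$, with centered data and $1<p<2$, at most $1+\lfloor(1-2^{1-2/p})^{-1}\rfloor$ components survive, and this number is attained (Theorem 3).

For standard Gaussian data, the limit problem asks for the best constant in the inequality

$$\mathbb E\max_kX_k\le W_p\Big(\sum_k(\mathbb EX_k^2)^{p/2}\Big)^{1/p}\tag{2}$$

over centered Gaussian vectors of any length. We show that it is attained at a finite length for every $1<p<\infty$ (Theorem 4). We determine it, with all equality cases, for $1<p<2$ (Theorem 5) and for all sufficiently large $p$ (Theorem 6). Its value for the remaining, bounded, range of $p>2$ is left open.

Two cases of (2) are well known. The case $p=2$ is the propeller conjecture of [KN09], proved in $\mathbb R^3$ in [HJN13] and in all dimensions in [Ope26]; see also [Hei26]. The case $p=\infty$ with a fixed length is the simplex mean width conjecture, proved in [Mul26] from an inequality of [MNT25]. We rely on [Ope26] for $p^*<p<2$, and on the results and method of [Mul26] for large $p$. To our knowledge, no sharp result was available for the other $p>1$.

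The merging argument itself goes back to [KN09], where, for $p=2$, it bounds the number of cells by the dimension plus one; see also [VWG17] for correlation clustering. Approximate sparsity under a variance budget is shown in [PSTW25]. Earlier work on penalized codebooks, such as [Lev18], selects variables rather than components.

**Paper organization.** Section 2 sets up the framework. Section 3 contains the distribution-free bounds, Section 4 treats Gaussian data, and Section 5 concludes.

**Notation.** Throughout, $1<p<\infty$ and $q=p/(p-1)$. For $u\in\mathcal H$, let $u^\circ=\|u\|^{p-2}u$, with $0^\circ=0$, so that $\|u^\circ\|^q=\|u\|^p$. We write $\xi$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $\gamma$ for Euler's constant.

## 2 General setting

Let $Z$ be a random data point, $\mathcal H$ a separable Hilbert space and $C\ge2$. The risk of a model $g\in\mathcal H^C$ is

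$$L(g)=\mathbb E\min_k\psi(Z,g_k),$$

where $\psi\ge0$ and $L(0)<\infty$. The law of $Z$ can be an empirical distribution, so that $L$ also covers the empirical risk. We require that

$$\psi(z,u)=\psi(z,0)-2\langle V(z),u\rangle+\langle u,T(z)u\rangle\qquad\text{for }\|u\|\le1/2,\tag{3}$$

where $V=V(Z)$ is an integrable vector and $0\preceq T(z)\preceq I$.

To a partition $(A_k)$ of the data space we associate the masses $P_k=\mathbb P(A_k)$, the moments $v_k=\mathbb E[V1_{A_k}]$ and the operators $T_k=\mathbb E[T1_{A_k}]\preceq P_kI$. The risk $L(g)$ is the minimum of $\sum_k\mathbb E[\psi(Z,g_k)1_{A_k}]$ over all partitions. It is reached at the *cells* of $g$, which assign each point to its best component, with ties going to the smallest index.

Besides the constraint (1), we consider its penalized form,

$$\min_{g\in\mathcal H^C}\ L(g)+\lambda\sum_k\|g_k\|^p,\qquad\lambda>0.\tag{4}$$

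### 2.1 Vector quantization / clustering

Here $Z=X\in\mathcal H$ and $\psi(x,u)=\|x-u\|^2$. Thus (3) holds for all $u$ with $V=X$ and $T=I$, and $L(0)=\mathbb E\|X\|^2$.

### 2.2 Switching regression

Here $Z=(X,Y)$ with $|Y|\le1/2$, and $\mathcal H$ has a reproducing kernel with $K(x,x)\le1$. As in [Lau18], $\psi$ is the squared difference between $y$ and the value $u(x)$ clipped to $[-1/2,1/2]$. Clipping has no effect when $\|u\|\le1/2$. Thus (3) holds with $V=YK(X,\cdot)$ and $T=K(X,\cdot)\otimes K(X,\cdot)$, and $L(0)\le1/4$.

### 2.3 Strong regularization

Let $W(w)=\mathbb E\max_k\langle V,w_k\rangle$ and $W^*=\sup_{G_1}W$. For $w\in G_1$ and $\Lambda\le1/2$, (3) gives

$$0\le L(\Lambda w)-L(0)+2\Lambda W(w)\le\Lambda^2.\tag{5}$$

We call $w\in G_1$ *extremal* if $W(w)=W^*$, and define its cells by the largest score $\langle V,w_k\rangle$. By (5), if $g$ minimizes $L$ over $G_\Lambda$, then $W(g/\Lambda)\ge W^*-\Lambda/2$. In finite dimension, all limit points of $g/\Lambda$ as $\Lambda\to0$ are therefore extremal.

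## 3 Bounds on the number of components

### 3.1 Fixed penalty

We begin with what optimality says about a pair of small components.

**Lemma 1.** *Let $p\le2$ and let $g$ solve (4), with cell masses $P_k$. If $k\ne l$ and $\|g_k\|,\|g_l\|\le1/4$, then*

$$\|g_k^\circ+g_l^\circ\|\le\Big(1+\frac{4(P_k+P_l)}\lambda\Big)\big(\|g_k^\circ\|^q+\|g_l^\circ\|^q\big)^{1/q}.$$

*Proof.* For $j\in\{k,l\}$, the vector $g_j$ minimizes $\mathbb E[\psi(Z,u)1_{A_j}]+\lambda\|u\|^p$, so that

$$2v_j=2T_jg_j+\lambda p\,g_j^\circ.\tag{6}$$

Hence, for $\|u\|\le1/2$,

$$\mathbb E[(\psi(Z,u)-\psi(Z,g_j))1_{A_j}]\le-\lambda p\langle g_j^\circ,u-g_j\rangle+P_j\|u-g_j\|^2.$$

We may assume $g_k^\circ+g_l^\circ\neq0$. Take $u$ in this direction, with norm $s=(\|g_k\|^p+\|g_l\|^p)^{1/p}\le1/2$. Replace $(g_k,g_l)$ by $(u,0)$ and assign both cells to $u$. The penalty is unchanged, so optimality gives

$$\lambda p\big(s\|g_k^\circ+g_l^\circ\|-s^p\big)\le4s^2(P_k+P_l).$$

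We conclude with $s^2\le s^p$ and $s^{p-1}=(\|g_k^\circ\|^q+\|g_l^\circ\|^q)^{1/q}$. ∎

Let $n_\epsilon(g)$ be the number of components of $g$ with norm at least $\epsilon\in(0,1)$.

**Theorem 1.** *If $1<p<2$ and $L(0)\le1$, then every solution of (4) satisfies*

$$n_\epsilon(g)\le\frac p{2-p}\Big(\frac{176}\lambda+11+11(p-1)\log_2\frac1\epsilon\Big).$$

*Proof.* Let $\alpha=1-2/q=(2-p)/p\in(0,1)$. Since $\lambda\sum_k\|g_k\|^p\le1$, at most $16/\lambda$ components have norm above $1/4$. At most $160/(\alpha\lambda)$ have $P_k>\alpha\lambda/160$. Set these aside.

Group the other components of norm at least $\epsilon$ by the dyadic range of $\|g_k^\circ\|\in[\epsilon^{p-1},1]$. This takes at most $1+(p-1)\log_2(1/\epsilon)$ groups. For two members of a group, with $x=\|g_k^\circ\|$ and $y=\|g_l^\circ\|$,

$$(x^q+y^q)^{2/q}\le\max(x,y)^{2\alpha}(x^2+y^2)^{1-\alpha}\le(4/5)^\alpha(x^2+y^2).$$

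Since $(1+\alpha/20)^2(4/5)^\alpha\le e^{-0.12\alpha}\le1-\alpha/10$, Lemma 1 yields $2\langle g_k^\circ,g_l^\circ\rangle\le-\frac\alpha{10}(x^2+y^2)$. Summing over a group of size $m$,

$$0\le\Big\|\sum g_k^\circ\Big\|^2\le\Big(1-\frac{(m-1)\alpha}{10}\Big)\sum\|g_k^\circ\|^2.$$

Thus $m\le11/\alpha$. ∎

Setting the components of norm below $\epsilon\le1/2$ to zero raises the risk by at most $2\epsilon\,\mathbb E\|V\|$. For fixed $p<2$, a model trained on $n$ bounded data points can therefore be pruned to $O(\lambda^{-1}+\log n)$ components at a cost of $O(1/n)$ in empirical risk.

Both the logarithm and the restriction to $p<2$ are necessary.

**Theorem 2.** *Consider vector quantization in infinite dimension with $\|X\|\le1$. The largest value of $n_\epsilon(g)$ over all distributions, all $C$ and all solutions of (4)*

1. *equals $\big\lfloor\frac{2(1-\epsilon)}{\lambda p\,\epsilon^{p-1}}\big\rfloor$ if $p\ge2$;*
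2. *is at least $\big\lfloor\frac12\log_2\frac{\epsilon^{1-p}}{1+\lambda}\big\rfloor$ if $1<p<2$.*

*Proof.* Here (6) holds for all components and gives

$$\|v_k\|=P_k\|g_k\|+\tfrac{\lambda p}2\|g_k\|^{p-1}.\tag{7}$$

As $\|v_k\|\le P_k$, we have $\|g_k\|<1$, and $\|g_k\|\ge\epsilon$ forces $P_k\ge\lambda p\epsilon^{p-1}/(2(1-\epsilon))$. This is the upper bound in 1.

For the lower bounds, call $\max_{s\ge0}(2s\|v\|-Ps^2-\lambda s^p)$ the gain of a cell with mass $P$ and moment $v$. A partition with maximal total gain yields a solution of (4). We take $C\ge m$ and give distributions with $m$ atoms for which the partition into single atoms is optimal.

For $p\ge2$, let $X$ be uniform on $m$ orthonormal vectors. With $s=t\sqrt j$, a cell of $j$ atoms has gain

$$j\max_{t\ge0}\big(2t/m-jt^2/m-\lambda j^{p/2-1}t^p\big).$$

This is at most $j$ times the gain of one atom. If $m$ is the stated integer, (7) shows that all $m$ norms are at least $\epsilon$.

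For $p<2$, let $(e_k)$ be orthonormal. For $1\le k\le m$, put a mass $P_k\propto4^{-k}$ at $v_k/P_k$, where $v_k=4^{-k}e_k-\sum_{l>k}4^{-l}e_l$. These atoms lie in the unit ball. Consider a cell whose two smallest indices are $k<l$. Its moment agrees with $v_k$ before coordinate $l$, vanishes at $l$, and has size at most $(i+1)4^{-l-i}$ at $l+i$. Since $\sum_{i\ge1}(i+1)^216^{-i}<1$, its norm is at most $\|v_k\|$. The cell thus gains no more than the atom $k$ alone. Finally, (7) gives $4^{-k}\le(1+\lambda)\|g_k\|^{p-1}$, which proves 2. ∎

### 3.2 Strong regularization

For extremal models, merging gives an inequality with no error term. We assume from now on that $V$ is not almost surely zero, so that $W^*>0$.

**Lemma 2.** *The value $W^*$ is the supremum of $(\sum_k\|v_k\|^q)^{1/q}$ over partitions into $C$ sets. The cells of an extremal model form an optimal partition with $v_k=W^*w_k^\circ$. Conversely, this relation turns any optimal partition into an extremal model. For an optimal partition and any set $J$ of indices,*

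$$\Big\|\sum_{k\in J}v_k\Big\|^q\le\sum_{k\in J}\|v_k\|^q.\tag{8}$$

*Proof.* We have $W(w)\ge\sum_k\langle v_k,w_k\rangle$ for every partition, with equality for the cells of $w$. Hölder's inequality and its equality case give the first three claims. If (8) failed, merging the sets indexed by $J$ would improve the partition. ∎

**Theorem 3.** *Let $1<p<2$ and $\mathbb EV=0$. Every extremal model has at most*

$$N_p=1+\Big\lfloor\frac1{1-2^{1-2/p}}\Big\rfloor$$

*nonzero components, and this number is attained for some distribution. If $Z$ has finite support, the bound also holds for the minimizers of $L$ over $G_\Lambda$, for all sufficiently small $\Lambda$.*

*Proof.* Let $\|v_1\|\ge\dots\ge\|v_m\|$ be the nonzero moments of an optimal partition. They sum to zero, so $2\|v_m\|^2=-2\sum_{k<m}\langle v_k,v_m\rangle$. Applying (8) to each pair $\{k,m\}$ gives

$$\sum_{k<m}D\Big(\frac{\|v_k\|^q}{\|v_m\|^q}\Big)\le2,\qquad D(x)=1+x^{2/q}-(1+x)^{2/q}.\tag{9}$$

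Since $q>2$, the function $D$ is increasing and concave. Hence $(m-1)D(1)\le2$, that is, $m\le N_p$.

Now let $V$ be uniform on the $m=N_p$ vertices of a centered regular simplex, and let $C\ge m$. A cell of $j$ vertices has a squared moment $j(m-j)/(m-1)$ times that of one vertex. Single vertices are therefore optimal if $j^{1-2/q}(m-j)\le m-1$ for all $j$. This is an equality at $j=1$ and holds at $j=2$ by the choice of $m$. It follows for $j>2$ by log-concavity.

Finally, let $Z$ have finite support and let $g$ minimize $L$ over $G_\Lambda$. By (3) and (5), its cells satisfy $(\sum_k\|v_k\|^q)^{1/q}\ge W^*-\Lambda/2$. There are finitely many partitions, so for small $\Lambda$ this one is optimal and some $\|v_j\|$ exceeds $\Lambda$. If $v_k=0$ and $g_k\ne0$, setting $g_k$ to zero frees some budget without raising the cost of its cell. Moving $g_j$ along $v_j-T_jg_j\ne0$ then lowers the risk, a contradiction. ∎

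For instance, $N_{1.25}=3$, $N_{1.5}=5$ and $N_{1.9}=28$. For $p\ge2$ the simplex example works with every $m$, so there is no such bound.

## 4 Gaussian data

We now quantize a standard Gaussian vector $V=X$ of $\mathbb R^d$. The constant $W_p$ in (2) is the supremum of $W^*$ over $C$ and $d$.

Let $S_m$ be the model formed by the $m$ vertices of a centered regular simplex, each of norm $m^{-1/p}$. If $\mu_m$ is the expected maximum of $m$ independent standard normal variables, then

$$W(S_m)=m^{-1/p}(1-1/m)^{-1/2}\mu_m.$$

An extremal model satisfies $\sum_kw_k^\circ=0$. Its largest score is thus almost surely positive, and its zero components can be discarded. We identify models up to zero components, ordering and isometries.

### 4.1 Finitely many components suffice

In this subsection, $V$ is an infinite standard Gaussian sequence and models may have countably many components in $\ell_2$. If $\|u_k\|\le s$ and $\sum_k\|u_k\|^p\le1$, then

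$$\mathbb E\sup_k|\langle V,u_k\rangle|\le\Big(\mathbb E|\xi|^{2p}\sum_k\|u_k\|^{2p}\Big)^{1/(2p)}\le\sqrt{2ps}.\tag{10}$$

In particular, the supremum of $W$ is still $W_p$. The scores tend to zero almost surely, so the largest one exists once a zero component is included. Bessel's inequality gives $\|v_k\|^2\le P_k$, and Lemma 2 holds with the same proof.

The next lemma shows that a model spanning enough directions has no very small component.

**Lemma 3.** *Let $w$ attain $W_p$, let $r=\lceil200pq\rceil$ and let $0<\eta\le1$. Suppose that $r$ components have norm at least $\eta$, and that each of their vectors $w_k^\circ$ is at distance at least $\eta$ from the span of the preceding ones. Then every nonzero component has norm at least $(\eta/(100pq))^{48q}$.*

*Proof.* Suppose that $\sigma=\|w_j\|>0$ is smaller. Put $\epsilon=\sigma^{1/(24q)}<(\eta/(100pq))^2$, $s=\sigma^{1/6}\le\epsilon$ and $J=\{k:\|w_k\|\le s\}$. Note that $W_p\ge W(S_2)>1/3$. By Lemma 2 and (10),

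$$W_p\sum_{k\in J}\|w_k\|^p=\sum_{k\in J}\langle v_k,w_k\rangle\le\sqrt{2ps}.$$

By (8), the vector $y=\sum_{k\notin J}w_k^\circ=-\sum_{k\in J}w_k^\circ$ then satisfies $\|y\|\le(3\sqrt{2ps})^{1/q}\le5\sqrt p\,\epsilon^2$.

Consider the part of $A_j$ where $\langle V,w_j\rangle\le s^3$ and $|\langle V,y\rangle|\le\epsilon$. All scores are at most $s^3$ there, and $\sum_{k\notin J}\|w_k\|^{p-2}\le s^{-2}$. The positive terms of the sum $\langle V,y\rangle=\sum_{k\notin J}\langle V,w_k^\circ\rangle$ thus total at most $s$, so every term has size at most $2\epsilon$.

This applies to the $r$ given components. By successive conditioning, the event has probability at most $(2\epsilon/\eta)^r\le\epsilon^{r/2}$. Adding the two Gaussian tails,

$$P_j\le\epsilon^{r/2}+e^{-1/(2\sigma)}+e^{-1/(50p\epsilon^2)}\le3\epsilon^{100pq}.$$

This contradicts $P_j\ge\|v_j\|^2\ge\sigma^{2p}/9=\epsilon^{48pq}/9$. ∎

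**Theorem 4.** *For every $1<p<\infty$, the value $W_p$ is attained by a model with finitely many components.*

*Proof.* Take a maximizing sequence of models. Order each one so that $\|w_k\|\le k^{-1/p}$, as in [Lau18], and rotate it so that $w_k$ lies in the first $k$ coordinates. A subsequence converges componentwise. By (10), the components of large index contribute uniformly little, so the limit $w$ attains $W_p$.

Suppose that $w$ has infinitely many nonzero components. Their norms tend to zero, so their span $E$ has finite dimension by Lemma 3. As $\sum_kw_k^\circ=0$, the function $\sup_k\langle x,w_k\rangle$ is positive on the unit sphere of $E$, and hence at least some $c>0$ there. A component of norm below $c$ has a null cell and vanishes by Lemma 2. This is a contradiction. ∎

### 4.2 Two or three components for $p<2$

The propeller theorem [Ope26] states that $\sum_k\|v_k\|^2\le9/(8\pi)$ for every finite partition of Gaussian space. The cells of $S_3$ give equality. We use this theorem only for $p>p^*$, where

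$$p^*=\frac{\log(9/4)}{\log(27/16)}\approx1.5498$$

is the exponent at which $W(S_2)=W(S_3)$.

**Theorem 5.** *Let $C\ge3$ and $d\ge2$. The only extremal model is $S_2$ for $1<p<p^*$ and $S_3$ for $p^*<p<2$. At $p^*$, the extremal models are $S_2$ and $S_3$. Thus, for $1<p<2$,*

$$W_p=(2\pi)^{-1/2}\max\big\{2^{1/q},\ 3^{1/q}\sqrt3/2\big\}.$$

*Proof.* We first take $p=p^*$, so that $q=q^*\approx2.81884$. Consider an extremal model with $m$ nonzero components. Put $r_k=\sqrt{2\pi}\|v_k\|$ and $t_k=r_k^q$, in decreasing order. Comparison with $S_2$ gives $\sum_kt_k\ge2$. The cells are convex cones that depend on at most $m-1$ coordinates, and $P_k\le1/2$.

We need the following values of $D$, rounded down.

| $x$ | 1 | 4.5 | 8.5 | 9.5 | 12.5 | 14 | 24.5 | 30 |
|---|---|---|---|---|---|---|---|---|
| $D(x)$ | .364 | .555 | .625 | .636 | .663 | .673 | .721 | .737 |

By (9), $m\le6$.

*Five or six components.* Half-spaces maximize the moment for a given mass. Hence $t_k\le f(P_k)\le1$, where $f(\bar\Phi(a))=e^{-qa^2/2}$.

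Suppose that $t_m<0.08$. The numbers $\max(1,t_k/0.08)$, $k<m$, lie in $[1,12.5]$, sum to at least $24$, and are at most the arguments of $D$ in (9). Since $D$ is increasing and concave, their total value under $D$ is smallest at $(12.5,9.5,1,1)$ if $m=5$, and at $(12.5,8.5,1,1,1)$ if $m=6$. Both totals exceed $2$. Therefore $t_m\ge0.08$.

On $[0,1/2]$, the function $f$ is increasing, first convex and then concave, the concave part being $a^2\le1/(q-1)$. Its tangent at $a=1/2$ is $\tau(P)\approx2.8144P-0.1653$, and dominates $f$ on that part. At the point $P_0>0.09$ where $f(P_0)=0.08$, we have $\tau(P_0)>0.087$. Thus $f\le\tau$ on $[P_0,1/2]$, which contains every $P_k$. Since $\sum_kP_k=1$ and $m\ge5$, we get $\sum_kt_k\le\sum_k\tau(P_k)<1.99$, a contradiction.

*Four components.* Among cones of given mass in $\mathbb R^3$, circular cones maximize the moment. With $h_k=1-2P_k$, this gives

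$$r_k\le4P_k(1-P_k)=1-h_k^2.$$

There are three cases.

- Suppose that $t_4\ge1/30$. We repeat the tangent argument with $f(P)=(4P(1-P))^q$, which is concave for $(1-2P)^2\le1/(2q-1)$ and convex before. Its tangent at $0.36$ is $\tau(P)\approx2.7214P-0.1853$. Here $f(P_0)=1/30$ gives $P_0>0.081$ and $\tau(P_0)>0.035$. Hence $\sum_kt_k\le4\tau(1/4)<1.99$, a contradiction.

- Suppose that $t_4<1/30$ and $t_3\ge0.15$. The numbers $30t_k$, $k\le3$, lie in $[4.5,30]$ and sum to at least $59$. The left side of (9) is then at least $D(30)+D(24.5)+D(4.5)>2$, a contradiction.

- Suppose that $t_4<1/30$ and $t_3<0.15$. By (9), $3D(t_3/t_4)\le2$, so $t_3/t_4<14$ and $r_4/r_3>0.39$. On $[0.39,1]$, the function $1+x^q-0.56(1+x)^2$ is convex and negative at both ends. Therefore
$$t_3+t_4\le0.56\,r_3^{q-2}(r_3+r_4)^2<0.323\,(r_3+r_4)^2.$$
For $k=1,2$, we have $(1-h_k^2)^q\ge t_k>0.8$, so $h_k^2<1-0.8^{1/q}<0.0762$. Convexity of $s\mapsto(1-s)^q$ then gives $t_k\le1-2.62h_k^2$. Also, $h_1+h_2=2(P_3+P_4)\ge(r_3+r_4)/2$. Hence
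$$t_3+t_4\ge2-t_1-t_2\ge1.31(h_1+h_2)^2>0.327\,(r_3+r_4)^2,$$
a contradiction.

*Three components.* The cells are planar sectors of angles $2\theta_k\in(0,\pi)$, and $r_k=\sin\theta_k$. The $\theta_k$ maximize $\sum_k\sin^q\theta_k$ subject to $\sum_k\theta_k=\pi$.

On $(0,\pi/2)$, the function $\sin^q$ is first strictly convex and then strictly concave. At a maximum, at least two angles lie in the concave part. The derivatives there agree, so these two angles are equal. Along the family with two equal angles and third angle $\theta$, the derivative of the objective has the sign of $x^{q-2}(2-x^2)-1$, where $x=2\sin(\theta/2)$. As $2<q<4$, this passes from positive to negative only at $x=1$. The model is $S_3$.

The remaining case, $m=2$, gives $S_2$. This settles $p=p^*$ and shows that $\sum_kr_k^{q^*}\le2$ for every partition.

*Other exponents.* If $q>q^*$, then $\sum_kr_k^q\le\sum_kr_k^{q^*}\le2$. Equality requires two moments with $r_k=1$ and no others, which gives $S_2$. If $q=2(1-\beta)+\beta q^*$ with $0<\beta<1$, then Hölder's inequality and the propeller theorem give

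$$\sum_kr_k^q\le\Big(\sum_kr_k^2\Big)^{1-\beta}\Big(\sum_kr_k^{q^*}\Big)^\beta\le(9/4)^{1-\beta}2^\beta.$$

The cells of $S_3$ give equality. Any partition giving equality is optimal at $q^*$ and has $\sum_kr_k^2=9/4$, which rules out $S_2$. ∎

### 4.3 A regular simplex for large $p$

The difficulty here is that neither the number of components nor their norms are prescribed. We first bound $W$ by a sum of functions of the individual norms, in a way that is exact at $S_m$. The starting point is the following inequality.

**Lemma 4** ([MNT25], in the form of Lemma 4.1 in [Mul26]). *Let $(X_k)$ be a finite centered Gaussian vector with unit variances. Let $f_k\ge0$ be bounded log-concave functions with $\mathbb Ef_k(\xi)>0$ and $\mathbb E[\xi f_k(\xi)]=0$. Then $\mathbb E\prod_kf_k(X_k)\ge\prod_k\mathbb Ef_k(\xi)$.*

Put $\rho=\varphi/\Phi$ and $b(c)=c+\rho(c)$, and define $Q$ by

$$Q(b(c))=-\log\Phi(c)-\rho(c)^2/2.$$

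By Lemma 5.2 and Proposition 5.3 in [Mul26], $b$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $Q$ is a decreasing convex bijection of $(0,\infty)$ with $Q'(b(c))=-\rho(c)$. Moreover, for $\beta>0$, the function $f_\beta(x)=e^{-Q'(\beta)x}1_{x\le\beta}$ satisfies the conditions of Lemma 4, and $\mathbb Ef_\beta(\xi)=e^{-Q(\beta)}$.

For $m\ge2$, let

$$F_m(u)=\int_{\mathbb R}\Phi(c)^m\,Q\Big(\frac{b(c)}{\tau(u)}\Big)dc,\qquad\tau(u)^2=\frac{(m-1)e^{2u}+1}m.$$

**Lemma 5.** *Let $w$ have any finite number of components, all nonzero, and put $u_k=\log(m^{1/p}\|w_k\|)$. Then*

$$m^{1/p}\sqrt{1-1/m}\,\big(W(w)-W(S_m)\big)\le\sum_kF_m(u_k)-mF_m(0).$$

*Proof.* We adapt the tilting argument of [Mul26] to unequal variances. With $\xi$ independent of $V$, let

$$Y_k=m^{1/p}\sqrt{1-1/m}\,\langle V,w_k\rangle+\xi/\sqrt m.$$

Write $Y_k=\tau_k\langle U,e_k\rangle$, where $U=(\xi,V)$, $\tau_k=\tau(u_k)$ and the $e_k$ are unit vectors. Fix $c$, put $\beta_k(y)=c/\tau_k+\langle y,e_k\rangle$, and consider

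$$\Psi(y)=\|y\|^2/2+\sum_kQ(\beta_k(y))$$

on the open set where all $\beta_k(y)>0$. This set contains $y_0=(\sqrt m\rho(c),0)$, since $\beta_k(y_0)=b(c)/\tau_k$. The function $\Psi$ blows up at the boundary and at infinity. It therefore has a minimizer $y$, which satisfies $y=-\sum_kQ'(\beta_k(y))e_k$.

A Gaussian shift by $y$ gives

$$\mathbb E\prod_kf_{\beta_k(y)}(\langle U,e_k\rangle)=e^{\|y\|^2/2}\,\mathbb P(\max_kY_k\le c).$$

By Lemma 4,

$$\mathbb P(\max_kY_k\le c)\ge e^{-\Psi(y)}\ge e^{-\Psi(y_0)}=\Phi(c)^m\exp\Big(mQ(b(c))-\sum_kQ(b(c)/\tau_k)\Big).$$

Now use $e^x\ge1+x$ and the identity $\mathbb E\max_kY_k-\mu_m=\int(\Phi(c)^m-\mathbb P(\max_kY_k\le c))\,dc$. ∎

Next, we compare the contribution $F_m(u)$ of a component with its cost $e^{pu}$. Let

$$\kappa_m=\frac{F_m'(0)}{F_m(0)},\qquad h(u)=F_m(u)-\frac{F_m'(0)}p\,e^{pu}.$$

**Lemma 6.** *As $m\to\infty$,*

$$\kappa_m=2\log m-\log(4\pi\log m)+2\gamma+1+o(1).\tag{11}$$

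*If also $p-\kappa_m\to0$, then eventually*

1. *$h(u)<h(0)$ for all nonzero $u\ge-1/(2p)$;*
2. *$h(u)<0$ for all $u\in[-p^2,-1/(3p)]$.*

*Proof.* We have $Q''(b(c))=\rho b/(1-\rho b)$. As $c\to-\infty$, $b\sim1/|c|$ and $1-\rho b\sim c^{-2}$. Thus $xQ'(x)$ and $x^2Q''(x)$ are bounded near $0$, and $Q(x)=O(\log(1/x))$ there.

As $x\to\infty$, the functions $Q$, $-Q'$ and $Q''$ equal $\bar\Phi$, $\varphi$ and $x\varphi$ up to factors $1+O(e^{-x^2/3})$. Hence $\chi(x)=-xQ'(x)/Q(x)$ satisfies

$$\chi(x)=x^2+1+O(x^{-2}),\qquad x\chi'(x)=2x^2+O(1).$$

Define $a$ by $m\bar\Phi(a)=1$, so that $a^2=2\log m-\log(4\pi\log m)+o(1)$. Consider $I(t)=\int\Phi(c)^mQ(b(c)e^{-t})\,dc$ for $|t|\le3$.

Since $\Phi(a/2)^{m-1}\le e^{-\sqrt m}$ for large $m$, the range $c<a/2$ contributes $O(e^{-\sqrt m})$ to $I$, $I'$ and $I''$. This is negligible because $I(t)\ge m^{-O(1)}$. On the remaining range, put $c=a+y/a$ and divide the integrand by $Q(ae^{-t})$. The result converges to $\exp(-e^{-y}-ye^{-2t})$. Uniformly in $m$ and $t$, it is $O(\exp(-ye^{-6}))$ for $y\ge0$ and $O(\exp(O(|y|)-e^{|y|/2}))$ for $y<0$.

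Under the probability measure proportional to this integrand, $y$ therefore has bounded moments. At $t=0$, its mean tends to the mean $\gamma$ of the Gumbel law. With $x=b(c)e^{-t}$, the first two logarithmic derivatives of the integral are $\mathbb E\chi(x)$ and $\operatorname{Var}\chi(x)-\mathbb E[x\chi'(x)]$. Moreover, $b(c)^2=a^2+2y+y^2/a^2+o(1)$.

On $[-2,2]$, the function $\log\tau(u)-u$ vanishes at $0$ and is $O(1/m)$ together with two derivatives. We obtain $\kappa_m=a^2+2\gamma+1+o(1)$, which is (11). We also obtain, for $f=\log F_m$ and uniformly on $[-2,2]$,

$$f'(u)=a^2e^{-2u}+O(1),\qquad f''(u)=-2a^2e^{-2u}+O(1).\tag{12}$$

Now let $p-\kappa_m\to0$. Then $a^2=p+O(1)$. Since $I(0)\sim1/(ma)$, we also have $F_m'(0)=e^{-p/2+o(p)}$.

*Proof of 1.* The sign of $h'(u)$ is that of $\log(F_m'(u)/F_m'(0))-pu$. This function vanishes at $0$ and has derivative $f'-p+f''/f'$. On $[-1/(2p),2]$, (12) and $f'(0)=p+o(1)$ give $f'-p\le1+o(1)$ and $f''/f'=-2+o(1)$. So $h$ strictly increases up to $0$ and strictly decreases on $[0,2]$.

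For $u\ge2$, the bounds $|xQ'(x)|=O(e^{-x})$ and $b(c)\ge c$ give $F_m'(u)=O(e^u)$. This is less than $F_m'(0)e^{pu}$, so $h$ keeps decreasing.

*Proof of 2.* The sign of $h(u)$ is that of $f(u)-pu-\log(F_m'(0)/p)$. On $[-2,0]$, Taylor's formula and (12) bound this by $o(1/p)+o(1)|u|-pu^2/2$, which is negative for $u\le-1/(3p)$.

For $u\le-2$, split the integral at $a/2$ and use $\tau(u)^2\le2\max(e^{2u},1/m)$. This gives

$$F_m(u)=O\big(e^{-\sqrt m}+e^{-a^2e^{-2u}/16}\big)=O\big(e^{-\sqrt m}+e^{pu-p}\big),$$

because $e^{2x}/16\ge1.1(x+1)$ for $x\ge2$. As $m=e^{p/2+o(p)}$, this is less than $F_m'(0)e^{pu}/p$ for $u\ge-p^2$. ∎

We can now identify the optimal model.

**Theorem 6.** *There is a $p_0$ such that, for $p\ge p_0$, every finite model attaining $W_p$ is a regular simplex $S_m$. In particular,*

$$W_p=\max_{m\ge2}\ m^{-1/p}\sqrt{\frac m{m-1}}\,\mu_m.$$

*As $p\to\infty$, the number of vertices satisfies $m\sim\sqrt{2\pi p}\;e^{(p-1)/2-\gamma}$.*

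*Proof.* Let $w$ be such a model, which exists by Theorem 4, with its zero components removed.

*No component is very small.* Select components greedily as in Lemma 3, with $\eta=p^{1-p}$. Suppose that the selection stops before $r=\lceil200pq\rceil$. Then there is an $r$-dimensional subspace $E$ such that every $w_k$ is within $1/p$ of $E$. Indeed, either $\|w_k\|<1/p$, or its distance to $E$ is at most $\eta\|w_k\|^{2-p}\le1/p$.

Write the projection of $V$ on $E$ as $R\Theta$, with $\Theta$ uniform on the sphere and independent of $R$. Bounding a maximum by an $\ell_p$ norm, and using (10) for the residuals, we get

$$W_p\le\mathbb ER\,(\mathbb E|\Theta_1|^p)^{1/p}+\sqrt2=\frac{\mathbb ER}{(\mathbb ER^p)^{1/p}}(\mathbb E|\xi|^p)^{1/p}+\sqrt2.$$

We have $\mathbb ER\le\sqrt r$. With $j=\lfloor p/2\rfloor$, we also have

$$\mathbb ER^{2j}=r(r+2)\cdots(r+2j-2)\ge\big(r(r+2j-2)\big)^{j/2}.$$

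Since $r=O(p)$, the ratio $\mathbb ER/(\mathbb ER^p)^{1/p}$ stays below a constant smaller than $1$. But $(\mathbb E|\xi|^p)^{1/p}$ and $W(S_{\lceil e^{p/2}\rceil})$ are both equivalent to $\sqrt{p/e}$. This is a contradiction for large $p$. Hence Lemma 3 applies, and all norms exceed $e^{-p^2}$.

*All norms are equal.* Let $m_1$ be the largest integer with $\kappa_{m_1}\le p$. By (11), both $\kappa_{m_1}$ and $\kappa_{m_1+1}$ equal $p+o(1)$, so Lemma 6 applies to both.

Call a component large if $m_1\|w_k\|^p\ge e^{-1/2}$, and let $n$ be the number of large components. Choose $m=m_1$ if $n\le m_1$, and $m=m_1+1$ otherwise. Since $h(0)=F_m(0)(1-\kappa_m/p)$, this choice ensures that

$$(n-m)\,h(0)\le0.$$

The large components have $u_k\ge-1/(2p)$, and the others have $u_k\in[-p^2,-1/(3p)]$. Also, $\sum_ke^{pu_k}=m$ and $W(w)\ge W(S_m)$. Lemmas 5 and 6 give

$$0\le\sum_kF_m(u_k)-mF_m(0)=\sum_kh(u_k)-mh(0)\le(n-m)h(0)\le0.$$

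Equality holds throughout. The inequalities in Lemma 6 are strict, so every component is large and every $u_k$ is zero. Thus $w$ has exactly $m$ components, all of norm $m^{-1/p}$.

Among $m$ vectors of a given common norm, the centered regular simplex is the unique maximizer of $W$ (Corollary 2.7 in [Mul26]; the equality case is also in [SYXI26]). Hence $w=S_m$. The estimate of $m$ follows from (11) and $\kappa_m=p+o(1)$. ∎

## 5 Conclusions

For losses that charge each point to its best component, a sum-of-norms regularizer with $1<p<2$ selects the number of components by itself. The polynomial decay that holds over the class (1) becomes exponential at the penalized optimum. Under strong regularization with centered data, at most $N_p$ components remain. For standard Gaussian data in that limit, finitely many components suffice for every $1<p<\infty$.

The optimal Gaussian model is not identified for $2<p<p_0$, and we have not made $p_0$ explicit. We conjecture that it is always a regular simplex, in which case the tetrahedron would replace the triangle at $p\approx2.10$. Finally, merging does not apply to multi-category classification, where each component is tied to a label.
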